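# Multi-Winner Contests Are Not False-Name-Proof: A Counterexample and a Repair with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A referral mechanism is false-name-proof if no player gains by dividing his effort among several accounts. The main theorem of Shen, Feng, and Lopes (2019) claims this property for their multi-winner contests (MWC) mechanism. We show that the claim is false for the chain attacks it is meant to cover. For every admissible choice of parameters, a chain of two accounts is profitable on a path with three nodes. We therefore cannot give a simpler proof of that theorem at full strength, and we prove two substitutes. First, splitting cannot increase MWC's virtual credits under chain attacks, parallel attacks, or arbitrary attacks on forests. Second, a modified mechanism is false-name-proof against all attacks on all finite directed acyclic graphs, with a proof of a few lines. The modified mechanism is also budget-constrained, monotonic and subgraph-constrained. It is individually rational for contributing players whose marginal cost is at most the posted price.

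## Introduction

Referral programs pay people both for performing a task and for recruiting others. The second payment invites abuse. Alice can open two accounts, let the first recruit the second, and collect a commission on her own work. Such *false-name attacks* have been studied in lottery trees (Douceur and Moscibroda 2007), multi-level marketing (Emek et al. 2011; Drucker and Fleischer 2012) and incentive trees (Lv and Moscibroda 2013).

Shen, Feng, and Lopes (2019), henceforth SFL, proposed the MWC mechanism to deter these attacks on directed acyclic graphs (DAGs). It assigns virtual credits that are quadratic in effort, and converts them into money through one contest per player. Their Theorem 1 states that it is false-name-proof. Their argument first compares credits, treating each type of attack separately, and then passes from credits to payments. We know of no other proof and no earlier correction.

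The passage to payments cannot be justified, because the conclusion is false. The prize in a player's contest is funded by the efforts of his successors. By placing one account below another, he adds his own effort to that prize, and this gain can outweigh his loss of credits.

Our results thus fall short of a proof of SFL's theorem, and necessarily so. We refute it (Theorem 1) and give one short proof of the credit comparison for chain attacks, parallel attacks and forests (Theorem 2). We then change the prize, the opponents and the referral weights, and prove that the resulting mechanism is false-name-proof on every DAG (Theorem 3). That proof needs no classification of attacks and no induction.

The closest earlier work to our repair is that of Lv and Moscibroda (2013), on trees. As we recall their paper, it contains both ideas that we use. One is to multiply a player's effort by a discounted sum of efforts, so that splitting is penalized quadratically. The other is to pay his effort times a bounded increasing function of his subtree's contribution. The form of the credits and the condition $\eta\ge\lambda/2$ below are SFL's. The ratio-form contest is standard (Skaperdas 1996), and a virtual contribution by the principal also appears in Zheng et al. (2024). Our repair combines these ingredients on DAGs. None of our proofs relies on a cited result.

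## Strategic Diffusion in Referral Graphs

We recall the model, the attacks and the desired properties.

### Preliminaries

A *referral graph* is a finite DAG $G=(V,E)$ with a task effort $t_v\ge0$ at each node. A node $u\neq v$ is a *successor* of $v$ if it is reachable from $v$, and a *direct successor* if $v\to u$ is an edge. Let $\kappa_v^+$ be the set of successors of $v$, and let $G_v$ be the subgraph induced by $\{v\}\cup\kappa_v^+$. The indegree of $u$ is $\deg^-(u)$ in $G$ and $\deg^-_{G_v}(u)$ in $G_v$. A *forest* is a referral graph with all indegrees at most one.

A reward mechanism pays each player $\pi(v)=\pi_t(v)+\pi_d(v)$, a task reward plus a diffusion reward. The latter is itemized as $\pi_d(v)=\sum_{u\in\kappa_v^+}\pi_d(v,u)$. A player with marginal cost $\delta_v$ has utility $U(v)=\pi(v)-\delta_vt_v$.

### False-Name Attacks

**Definition 1 (False-Name Attack).** An attack at $v$ produces a referral graph $G'$ by replacing $v$ with a set $R$ of at least two *replicas*. Their efforts are positive and sum to $t_v$, and all other efforts are unchanged. Collapsing $R$ to one node, deleting loops and merging repeated edges must give back $G$.

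A prime on a weight, credit or reward means that it is computed in $G'$. SFL single out two types of attack.

- **Type 1 (chain).** The replicas form a path. Its first node inherits the incoming edges of $v$, and its last node inherits the outgoing edges.
- **Type 2 (parallel).** There are no edges between replicas, and each inherits all edges of $v$.

SFL also require each replica to have a direct successor. Our counterexamples meet this requirement, and our positive results do not need it.

The last clause of SFL's Definition 2 asks that *every* replica be a successor of a replica. This forces a cycle, so read literally it excludes all attacks, including types 1 and 2, and makes every mechanism vacuously false-name-proof. We omit the clause, as SFL's own proof does. Our chain counterexample satisfies it at every replica except the first.

### Solution Concepts

**Definition 2 (Desired Properties).** A mechanism is:

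- *false-name-proof* if $\sum_{r\in R}\pi'(r)\le\pi(v)$ for every attack;
- *individually rational for $v$* if $U(v)>0$ and $\pi_d(v,u)>0$ whenever $u$ is a successor of $v$ with $t_u>0$;
- *budget-constrained* if $\sum_v\pi(v)\le\vartheta\sum_vt_v$ for a constant $\vartheta$ independent of the graph;
- *monotonic* if, for $x\in\kappa_v^+$ and $y\in\kappa_x^+$, attaching a new sink to $x$ gives $v$ at least as much diffusion reward as attaching it to $y$;
- *subgraph-constrained* if $\pi(v)$ depends only on $G_v$ and its efforts, up to renaming nodes.

## The Multi-Winner Contests Mechanism

We now state SFL's mechanism and examine its behavior under attack. Throughout the paper, the parameters are arbitrary in their admissible range:
$$0<\lambda<1,\qquad \eta\ge\lambda/2,\qquad 0<\sigma\le1,\qquad \mu,\phi>0.$$
The proofs of the numbered results are collected in the Appendix.

### Virtual Credits

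The credits of a player are
$$b_v=\eta t_v^2+t_v\sum_{u\in\kappa_v^+}w(v,u)\,t_u. \tag{1}$$
MWC uses the weights
$$w(v,u)=\sum_{p}\ \prod_{(x\to y)\in p}\frac{\lambda}{\deg^-(y)}, \tag{2}$$
where $p$ ranges over the paths from $v$ to $u$.

### Diffusion Rewards

MWC pays $\pi_t(v)=\mu t_v$ and $\pi_d(v)=\phi\,q_vT_v$, where the contest share $q_v$ and the prize $\phi T_v$ are given by
$$q_v=\frac{b_v^\sigma}{\sum_{u\in G_v}b_u^\sigma},\qquad T_v=\theta t_v+\sum_{u\in\kappa_v^+}t_u\frac{\deg^-_{G_v}(u)}{\deg^-(u)}. \tag{3}$$

We have added the parameter $\theta$ to cover different readings of the prize. SFL's Equation 3 lets the last sum include $u=v$. That term is zero when $v$ has a predecessor, as every attacker and replica in Theorem 1 does, so their formula is the case $\theta=0$. If a player's own effort was meant to count toward his prize, then $\theta=1$. Neither reading saves the theorem.

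**Theorem 1 (Profitable Attacks).** *Fix any admissible parameters.*

*(a) For every $\theta\in[0,1]$, MWC admits a profitable type 1 attack with two replicas on a three-node path. For $\theta=0$, such attacks can multiply the diffusion reward by an arbitrarily large factor.*

*(b) For $\theta=0$, MWC admits a profitable type 2 attack with two replicas on a four-node path.*

SFL's argument puts all replicas into a single contest for the original prize. Under (3), however, each replica has its own contest and its own prize. The argument also passes from a bound on $\sum_r b'_r$ to the corresponding bound on $\sum_r(b'_r)^\sigma$, which does not follow when $\sigma<1$.

### The Credit Inequality

The sound part of the argument comes down to expanding a square. We state it for general weights, so that it also applies to the repaired mechanism.

**Lemma 1 (Splitting).** *Consider an attack at $v$. Define credits by (1), using any nonnegative weights $w$ on $G$ and $w'$ on $G'$ that vanish on unreachable pairs. Suppose that*
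$$w'(r,r')\le\lambda\quad\text{and}\quad w'(r,u)\le w(v,u) \tag{4}$$
*for all distinct $r,r'\in R$ and all $u\in V\setminus\{v\}$. Then $\sum_{r\in R}b'_r\le b_v$.*

The MWC weights satisfy (4) for the basic attacks, but not for all their combinations.

**Theorem 2 (Credits under MWC).** *With the weights (2), the inequality $\sum_{r\in R}b'_r\le b_v$ holds for type 1 and type 2 attacks on any referral graph, and for all attacks on forests. For every admissible choice of parameters, it fails for some attack on a DAG.*

## The Reserve Contests Mechanism

Our repair changes MWC in three ways.

1. The prize of $v$ is $\phi t_v$, so splitting leaves the total prize unchanged.
2. Each player competes against a fixed reserve of $\rho>0$ credits, so splitting cannot remove opponents.
3. The weights do not involve indegrees, so extra paths cannot inflate them.

**Definition 3 (Reserve Contests).** Put $\hat w(v,u)=\lambda$ if $u$ is a direct successor of $v$, $\hat w(v,u)=\lambda^2$ if $u$ is any other successor, and $\hat w(v,u)=0$ otherwise. Let $a_v$ be the credits (1) with these weights. The *reserve contests* (RC) mechanism pays
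$$\hat\pi(v)=t_v\bigl(\mu+\phi F(a_v)\bigr),\qquad F(a)=\frac{a^\sigma}{a^\sigma+\rho^\sigma}. \tag{5}$$
The diffusion reward is the part due to referrals,
$$\hat\pi_d(v)=\phi t_v\bigl(F(a_v)-F(\eta t_v^2)\bigr),$$
and the rest is the task reward. A nonzero diffusion reward is itemized among the successors $u$ in proportion to $\hat w(v,u)t_u$. Otherwise all items are zero.

Credits now determine a wage per unit of effort. Every replica has fewer credits than the original player, so an attacker sells the same total effort at lower wages.

**Theorem 3 (False-Name-Proofness).** *For all admissible parameters and every $\rho>0$, RC is false-name-proof on all referral graphs. In fact, every attack strictly lowers the attacker's total reward.*

RC also has the other properties that SFL sought. For individual rationality we assume positive effort and $\delta_v\le\mu$, as their proof of that property does.

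**Theorem 4 (Remaining Properties).** *RC is budget-constrained with $\vartheta=\mu+\phi$, monotonic and subgraph-constrained. It is individually rational for every player with $t_v>0$ and $\delta_v\le\mu$.*

Theorem 3 also holds with the geometric weights $\lambda^{\operatorname{dist}(v,u)}$, since collapsing replicas cannot increase distances. We stop discounting at distance two to ensure monotonicity: in a DAG, a successor of $x$ may be closer to $v$ than $x$ is.

Under RC, a player earns at most a fixed multiple of his own effort, however many people he recruits. On DAGs, Definition 2 makes such a cap unavoidable.

**Theorem 5 (Necessity of a Cap).** *Suppose that a mechanism on all referral graphs has nonnegative rewards, is subgraph-constrained, and is budget-constrained with constant $\vartheta$. Then $\pi(v)\le\vartheta t_v$ for every player.*

## Numerical Example

We illustrate Theorems 1 and 3 with the values $\lambda=1/2$ and $\eta=1/4$ from SFL's experiments, and with $\rho=1$. Take the path $s\to v\to u$ with $t_v=2$ and $t_u=1/2$. Let $v$ split into a chain $r_1\to r_2$ with unit efforts. Under both mechanisms, the credits of $v,r_1,r_2,u$ are $24/16$, $14/16$, $8/16$ and $1/16$. The table gives the attacker's total reward in excess of $\mu t_v$, in units of $\phi$.

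| Mechanism | $\sigma$ | One account | Two accounts |
|---|---|---|---|
| MWC, $\theta=0$ | $1$ | 0.480 | 1.357 |
| MWC, $\theta=0$ | $1/2$ | 0.415 | 1.111 |
| MWC, $\theta=1$ | $1$ | 2.400 | 2.855 |
| MWC, $\theta=1$ | $1/2$ | 2.076 | 2.344 |
| RC | $1$ | 1.200 | 0.800 |
| RC | $1/2$ | 1.101 | 0.898 |

The attack lowers his total credits from $24/16$ to $22/16$. MWC nevertheless pays him more, while RC pays him less.

## Conclusion

MWC admits profitable chain attacks for every admissible choice of parameters, even though these attacks cannot increase credits. RC uses credits to set a wage, and its false-name-proofness follows from one quadratic inequality and the fact that $F$ is increasing. The price of this repair is that players no longer compete with one another. It would be interesting to know how much direct competition can be restored by relaxing the subgraph constraint.

## Appendix

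### Proof of Theorem 1

An attack preserves the total task reward $\mu t_v$, so we compare diffusion rewards.

**(a)** Take $s\to v\to u$ with $t_s=1$, $t_v=2$ and $t_u=\varepsilon\in(0,1/2]$. Let the attack produce $s\to r_1\to r_2\to u$ with $t_{r_1}=t_{r_2}=1$. Then
$$b'_{r_1}=\eta+\lambda+\lambda^2\varepsilon\ >\ b'_{r_2}=\eta+\lambda\varepsilon\ >\ b'_u=\eta\varepsilon^2.$$
Thus $r_1$ has the most credits among the three players in its contest, and $q'_{r_1}>1/3$.

If $\theta=0$, then $T_v=\varepsilon$ and $T'_{r_1}=1+\varepsilon$. Hence
$$\pi'_d(r_1)>\phi\,\frac{1+\varepsilon}{3}\ge\phi\varepsilon>\pi_d(v).$$
The ratio $\pi'_d(r_1)/\pi_d(v)$ exceeds $1/(3\varepsilon)$, which is unbounded.

For general $\theta\in[0,1]$, let $\varepsilon\to0$. The shares $q_v$ and $q'_{r_2}$ tend to $1$, while
$$q'_{r_1}\to q:=\frac{(\eta+\lambda)^\sigma}{(\eta+\lambda)^\sigma+\eta^\sigma}>\frac12.$$
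Also $T_v\to2\theta$, $T'_{r_1}\to1+\theta$ and $T'_{r_2}\to\theta$. The gain from the attack therefore tends to
$$\phi\bigl((1+\theta)q-\theta\bigr)>\phi\,\frac{1-\theta}{2}\ge0.$$
So the gain is positive for all sufficiently small $\varepsilon>0$.

**(b)** Take $s\to v\to u\to z$ with $t_v=2L$ and all other efforts equal to $1$. Then $T_v=2$, so $\pi_d(v)<2\phi$. Replace $v$ by two parallel replicas of effort $L$. Each replica $r$ has $T'_r=1/2+1$ and $b'_r\ge\eta L^2$, while $b'_u=\eta+\lambda$ and $b'_z=\eta$. As $L\to\infty$, both replicas' shares tend to $1$, so their total diffusion reward tends to $3\phi$. ∎

### Proof of Lemma 1

Since $G'$ is acyclic, two distinct replicas are joined by a path in at most one direction. Summing (1) over $R$ and applying (4) gives
$$\sum_{r\in R}b'_r\ \le\ \eta\sum_{r\in R}t_r^2+\lambda\sum_{\{r,r'\}}t_rt_{r'}+\sum_{r\in R}t_r\sum_{u\in\kappa_v^+}w(v,u)t_u,$$
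where the middle sum runs over unordered pairs of distinct replicas. As $\lambda\le2\eta$, the first two terms total at most $\eta(\sum_rt_r)^2=\eta t_v^2$. The last term equals $b_v-\eta t_v^2$. ∎

### Proof of Theorem 2

We verify (4). Set $w(x,x)=1$. Grouping paths by their last edge gives, for $y\ne x$,
$$w(x,y)=\frac{\lambda}{\deg^-(y)}\sum_{z\to y}w(x,z), \tag{6}$$
with value $0$ when $y$ is a source. Induction in topological order yields $w(x,y)\le\lambda$ for $y\ne x$. The same holds in $G'$, which proves the first half of (4).

For the second half, fix $r\in R$ and use induction on $u\ne v$ in a topological order of $G$. If $v\to u$ is not an edge, then $u$ has the same incoming edges in both graphs, and (6) gives the claim.

Otherwise, let $d$ be the indegree of $u$ in $G$, and let $k\ge1$ replicas have an edge to $u$ in $G'$. Put
$$A=\sum_{r'\in R,\ r'\to u}w'(r,r')\le k,\qquad B=\sum_{z\ne v,\ z\to u}w(v,z).$$
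By (6) and the induction hypothesis,
$$w'(r,u)\le\lambda\,\frac{A+B}{d+k-1},\qquad w(v,u)=\lambda\,\frac{1+B}{d}.$$
The claim follows if $A\le1$. This is so in a type 1 attack, where $k=1$. It is also so in a type 2 attack, where a path between distinct replicas would collapse to a cycle in $G$. In a forest we have $d=1$ and $B=0$, so $A\le k$ suffices. In each case Lemma 1 applies.

For the last assertion, choose an integer $d>1/\lambda$. Let $G$ consist of $d$ sources, including $v$, with edges to one sink $u$. Give every node unit effort, so that $b_v=\eta+\lambda/d$. Replace $v$ by $r_0,\dots,r_k$, with edges $r_0\to r_i\to u$ for $1\le i\le k$. Fix $k$ large enough that
$$w'(r_0,u)=\frac{\lambda^2k}{d+k-1}>\frac{\lambda}{d}.$$
Then $b'_{r_0}\ge\eta t_{r_0}^2+t_{r_0}w'(r_0,u)>b_v$ when $t_{r_0}<1$ is close enough to $1$. ∎

### Proof of Theorem 3

Let $r\in R$ and $u\in V\setminus\{v\}$. If $r\to u$ is an edge of $G'$, then $v\to u$ is an edge of $G$. If $u$ is reachable from $r$, then it is reachable from $v$. Hence $\hat w'(r,u)\le\hat w(v,u)$. All weights are at most $\lambda$, so Lemma 1 gives $\sum_ra'_r\le a_v$. There are at least two replicas, each with positive credits, so $a'_r<a_v$ for every $r$. Since $F$ is strictly increasing,
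$$\sum_{r\in R}\hat\pi'(r)=\sum_{r\in R}t_r\bigl(\mu+\phi F(a'_r)\bigr)<t_v\bigl(\mu+\phi F(a_v)\bigr)=\hat\pi(v).\qquad∎$$

### Proof of Theorem 4

Since $F<1$, we have $\hat\pi(v)\le(\mu+\phi)t_v$, and summing gives the budget constraint. Formula (5) uses only $G_v$ and its efforts, which gives the subgraph constraint.

For monotonicity, attach a new sink $z$ to any successor of $v$. It receives weight $\hat w(v,z)=\lambda^2$, and no other weight $\hat w(v,\cdot)$ changes. The two placements in Definition 2 therefore give $v$ equal diffusion rewards.

Finally, suppose $t_v>0$ and $\delta_v\le\mu$. Then $U(v)\ge\phi t_vF(a_v)>0$. If a successor $u$ has $t_u>0$, then $a_v>\eta t_v^2$, so $\hat\pi_d(v)$ and its item $\hat\pi_d(v,u)$ are positive. ∎

### Proof of Theorem 5

Start from $G_v$ and replace its root by $n$ sources, each with effort $t_v$ and the same direct successors as $v$. Each source has a rooted subgraph isomorphic to $G_v$, so each receives $\pi(v)$. All other rewards are nonnegative, so the budget constraint gives
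$$n\,\pi(v)\le\vartheta\Bigl(nt_v+\sum_{u\in\kappa_v^+}t_u\Bigr).$$
Divide by $n$ and let $n\to\infty$. ∎

## References

Douceur, J. R., and Moscibroda, T. 2007. Lottery trees: Motivational deployment of networked systems. In *SIGCOMM 2007*.

Drucker, F. A., and Fleischer, L. K. 2012. Simpler sybil-proof mechanisms for multi-level marketing. In *EC 2012*, 441–458.

Emek, Y.; Karidi, R.; Tennenholtz, M.; and Zohar, A. 2011. Mechanisms for multi-level marketing. In *EC 2011*, 209–218.

Lv, Y., and Moscibroda, T. 2013. Fair and resilient incentive tree mechanisms. In *PODC 2013*.

Shen, W.; Feng, Y.; and Lopes, C. V. 2019. Multi-winner contests for strategic diffusion in social networks. In *AAAI 2019*. Statements and numbering refer to arXiv:1811.05624.

Skaperdas, S. 1996. Contest success functions. *Economic Theory* 7(2):283–290.

Zheng, J.; Ge, X.; Li, B.; and Zhao, D. 2024. Sybil-proof mechanism for information propagation with budgets. arXiv:2405.14293.
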